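\documentclass{article}
\usepackage[letterpaper, width=6.5in, height=9.0in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks,bookmarks=false]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\SIEVE}{\textsc{Sieve}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}

\title{One-Hit and Zero-Token Traffic Can Leave \SIEVE{}\\ without a Characteristic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze \SIEVE{}, in its insert-then-evict form, when $n$ equal-length objects
with Poisson request rates in a fixed interval $[1,\Lambda]$ share a cache of size
$\beta n$ with bounded-length objects that never earn protection. These may be
one-hit objects or the zero-token objects of Dual-Threshold \SIEVE{}.
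If their byte rate exceeds an explicit threshold, then in steady state the hand
alternates between rounds of duration $\Theta(\log n)$ and rounds of random
duration $\Theta(1)$, and it evicts a random constant fraction of the cache after
each short round. If also the limiting popularity distribution has no atoms, the
instantaneous hit rate stays random as $n\to\infty$. In this regime we find the
exact occupancy in the small-cache limit. It follows that, for every $k$, there is
a workload whose steady-state hit rate is multiplied by more than $k$ when a
vanishing share of requests for objects of one constant length is added.
\end{abstract}

\section{Introduction}

Models of large caches usually rest on one number: the time for which an object
can stay without being requested. For LRU under the Independent Reference Model
(IRM), this characteristic time is nearly deterministic in a large cache, and the
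hit rates computed from it are asymptotically exact~\cite{Fagin77,CTZ02,FRR12}.
Objects can then be analyzed one at a time, and a vanishing share of the byte
traffic has a vanishing effect on the rest.

\SIEVE{} keeps objects in insertion order and evicts with a moving hand and one
visited bit per object~\cite{ZYY24}. Tanvir and Kesidis~\cite{TK26} propose a
working-set approximation (WSA) for it, which they offer as an asymptotic
description. It uses one constant time from admission to the first examination by
the hand and another between later examinations. Object lengths enter only through
a byte-weighted capacity equation. The same paper introduces Dual-Threshold
\SIEVE{}, in which large objects receive no retention token even after a hit.
Like objects that are requested only once, they are evicted at their first
examination. We ask what such traffic does to the examination times of the
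\emph{other} objects.

Consider $n$ objects whose request rates are spread evenly between $1$ and $2$,
mixed with one-hit objects of the same length, and a cache that holds a fixed
fraction of the $n$ objects. The hand gains on the newest end of the queue only
when an object survives, so one-hit objects prolong its round. If they make up more
than $5/14$ of the requests, a round lasts long enough for all but a few residents
to be requested. The hand then clears almost every bit at once and finishes its
next round after a few more survivals. Those few events fix how much time the
whole cache has to be requested again, and a constant fraction of it is not. We
prove that this cycle describes the steady state of a large cache.

Earlier models of hand-based policies have deterministic fixed points. Wang,
Desnoyers, and Van Houdt obtain a mean-field fixed point after replacing the scan
by random probing~\cite{WDV26a}. They also give a fixed-timer approximation for
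CLOCK, which inserts at the hand~\cite{WDV26b}. The \SIEVE{} paper observes that
examination times depend on queue position and that the policy is not
scan-resistant~\cite{ZYY24}. Zheng and Yang treat the zero-bit objects as a
logical probationary queue and note that a full pass of the hand removes all
protection~\cite{ZY26}; our description of a round is close to theirs. Sensitivity
of paging algorithms to a few changed requests has been studied for worst-case
sequences~\cite{RS15}. We know of no earlier result showing that \SIEVE{} can lack a
deterministic large-cache limit under stationary, independent requests.

Our contributions concern the model of Section~\ref{sec:model}, in which reusable
objects have equal lengths and request rates within a constant factor of each other.
\begin{itemize}
\item Above an explicit byte rate of one-hit and zero-token traffic, long and
short rounds alternate, and each short round is followed by the eviction of a
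constant fraction of the cache. Below a second explicit rate, short rounds have
vanishing probability. The two rates coincide in the small-cache limit
(Theorem~\ref{thm:rounds}).
\item In the alternating regime, with an atomless limiting popularity
distribution, the instantaneous hit rate obeys no law of large numbers. Its mean
stays below that of the best static cache (Theorem~\ref{thm:random}).
\item In that regime we compute the occupancy in the small-cache limit
(Theorem~\ref{thm:small}). It depends on the largest object length even if objects
of that length carry a vanishing share of the traffic. On suitable workloads this
changes the hit rate by an arbitrarily large factor (Theorem~\ref{thm:length}).
\end{itemize}

Section~\ref{sec:model} defines the model. Sections~\ref{sec:rounds}
and~\ref{sec:hit} state the results, Section~\ref{sec:discussion} interprets them,
and Section~\ref{sec:conclusion} concludes. The proofs are in
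Appendices~\ref{app:one}--\ref{app:hit}.

\section{Background and Cache Model}
\label{sec:model}

\subsection{The Policy}

We follow the pseudocode of~\cite{TK26}. A hit sets the object's bit to one,
unless it is a \emph{zero-token} object, whose bit is always zero. A miss inserts
the object at the newest end of the queue with bit zero. Then, while the total
resident length exceeds the capacity $B$, the hand examines the object at which it
points. It evicts the object if the bit is zero, clears the bit otherwise, and
moves to the next newer object. On leaving the newest object it returns to the
oldest. A \emph{round} is the interval between two such returns. Without
zero-token objects this is the canonical \SIEVE{} of~\cite{TK26}.

\subsection{The Workload}

There are $n$ \emph{ordinary} objects of length $1$, requested by independent
Poisson processes with rates $\lambda_i\in[1,\Lambda]$. The capacity is
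$B=\lfloor\beta n\rfloor$ with $0<\beta<1$. The \emph{profile} of a set $D$ of
ordinary objects is the measure $n^{-1}\sum_{i\in D}\delta_{\lambda_i}$. The
profile $\nu_n$ of all $n$ objects converges weakly to a probability measure $\nu$
whose support contains $1$. We write $\mu(f)$ for $\int f\,d\mu$, so that
$\nu(\lambda^2)$ is the second moment of $\nu$.

The other objects are \emph{transient}. They have lengths in $\{1,\dots,\ell\}$,
independent request processes, and are of two kinds. One-hit objects arrive in
Poisson streams and are never requested again. Zero-token objects are finite in
number and have Poisson rates at most $\Lambda$, except that one of them may have a
rate up to $\sqrt n$. The total request rate of transient objects of length $j$ is
$(s_j+o(1))n$. If $\ell>1$, the total rate for length $\ell$ tends to infinity,
although $s_\ell$ may be zero. The normalized transient byte rate is
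\[
\sigma=\sum_{j=1}^{\ell}j\,s_j .
\]
The parameters $\Lambda,\nu,\beta,\ell,s_j$ are fixed as $n\to\infty$.

Recording only the lengths of one-hit objects makes the cache a finite Markov
chain. For each $n$, fix any stationary law of the state at the start of a round.
Statements about rounds in steady state refer to this law. Statements about hit
rates refer to the associated time-stationary law. Under the latter, $h_i$ is the
probability that object $i$ is resident, and $H$ is the conditional probability,
given the state, that the next request is a hit. Thus $H$ is the instantaneous
object hit rate, and $\E H$ is the steady-state hit rate.

\subsection{Relation to Dual-Threshold \SIEVE{}}

Dual-Threshold \SIEVE{} gives two tokens to objects below the running mean length,
one token to the other objects below twice the mean, and none to the rest. Our
model describes it exactly when the below-mean objects are tiny. Take a workload
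whose transient objects are zero-token objects of length at least $2$. Add objects
of total length at most $1/2$ and total rate $o(n)$, in such a number that the mean
length lies in $(1/2,1]$, and use capacity $B+1/2$. Once every object has been seen,
the rule gives one token to ordinary objects and none to transient ones. The cache
is over capacity exactly when its integer-length residents exceed $B$, so these
objects evolve as in our model.

\subsection{Limiting Quantities}
\label{sec:limits}

For a measure $\mu\le\nu$ of mass less than one, to be read as the resident
profile, put
\begin{equation}
r_\mu=\frac{(\nu-\mu)(\lambda^2)}{\sigma+(\nu-\mu)(\lambda)},\qquad
q_\mu(f)=\frac{(\nu-\mu)(\lambda^2f)}{(\nu-\mu)(\lambda^2)} .
\label{eq:rq}
\end{equation}
As we will show, $r_\mu$ is the rate at which the unprotected part of the cache
shrinks during a round, and $q_\mu$ is the popularity distribution of the objects
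that gain protection. Let $\sigma_-$ and $\sigma_+$ be the minimum and maximum of
$(\nu-\mu)(\lambda^2-\lambda)$ over all $\mu\le\nu$ of mass $\beta$, and let
$\sigma_c=\nu(\lambda^2-\lambda)$. Then
\[
\sigma_c-\beta\Lambda^2\le\sigma_-\le\sigma_+\le\sigma_c .
\]
For every $\mu\le\nu$ of mass $\beta$, we have $r_\mu<1$ if $\sigma>\sigma_+$, and
$r_\mu>1$ if $\sigma<\sigma_-$.

Consider a compound Poisson process that starts at $0$ and makes jumps of size $j$
at rate $m_j=s_j+\mathbf 1\{j=1\}(\nu-\mu)(\lambda)$. Let $w(g)$ be the expected
time that it spends below $g$, and put $d_g=(\nu-\mu)(\lambda^2)\,w(g)$. By Wald's
identity, for $g\ge1$,
\begin{equation}
r_\mu g\le d_g\le r_\mu(g+\ell-1),
\label{eq:wald}
\end{equation}
and $d_g=r_\mu g$ if $s_j=0$ for all $j>1$.

Suppose that $r_\mu\le\bar r<1$. For $g\ge\ell$, let $E_g$ and $E'_g$ be
independent exponential variables of rate $d_g$. Given these, let the $X_g$ be
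independent Bernoulli variables with means
$q_\mu\big(\exp(-\lambda\sum_{j=\ell}^{g-1}E_j)\big)$. Define
\begin{equation}
U_\mu=\sum_{g\ge\ell}X_g,\qquad T_\mu=\sum_{g=\ell}^{\ell-1+U_\mu}E'_g .
\label{eq:Tmu}
\end{equation}
Here $X_\ell=1$, and by \eqref{eq:wald},
\begin{equation}
\E X_g\le\prod_{j=\ell}^{g-1}\frac{d_j}{1+d_j}\le C(\bar r,\ell)\,g^{-1/\bar r}.
\label{eq:tail}
\end{equation}
Hence $1\le U_\mu<\infty$, and $T_\mu$ has a positive density on $(0,\infty)$.

\section{Rounds of the Hand}
\label{sec:rounds}

Call a round \emph{long} if it lasts at least $\sqrt{\log n}$, and \emph{short}
otherwise. Let $h=2/(1-\beta)$.

\begin{theorem}
\label{thm:rounds}
Consider the model of Section~\ref{sec:model} in steady state as $n\to\infty$.
\begin{enumerate}
\item[(a)] Let $\sigma>\sigma_+$. With probability tending to one, exactly one of
two consecutive rounds is long. Given that a round is long, every subsequential
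limit in law of
\[
\big(\text{its duration}/\log n,\ \text{the resident profile at its end},\
\text{the duration of the next round}\big)
\]
has the form $(1/r_\mu,\mu,T)$, where $T$ given $\mu$ is distributed as $T_\mu$.
After a short round of duration $T$, at least $(e^{-\Lambda(T+h)}-o_P(1))B$ of the
objects then resident are evicted within time $h$.
\item[(b)] Let $\sigma<\sigma_-$. There is a $c>0$ such that a round lasts at
least $c\log n$ with probability tending to one.
\end{enumerate}
\end{theorem}

The law of the short round simplifies when $s_j=0$ for all $j>1$. Write $r=r_\mu$
and $\kappa=q_\mu(r/(\lambda-r))$. Appendix~\ref{app:length} shows that
\begin{equation}
\Pr\{T_\mu\le t\}=\frac{1-e^{-rt}}{1+\kappa e^{-rt}}\quad\text{if }\ell=1,
\qquad
T_\mu\to\frac{\log(1+\kappa)}{r}\quad\text{in probability as }\ell\to\infty .
\label{eq:explicit}
\end{equation}

\section{Steady-State Hit Rate}
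\label{sec:hit}

\subsection{The Hit Rate Stays Random}

The evictions of Theorem~\ref{thm:rounds}(a) take a vanishing fraction of the
time. They nevertheless determine the contents of the cache for the whole of the
next long round. Let $H^\star$ be the hit rate of the static cache that holds the
$B$ most popular ordinary objects.

\begin{theorem}
\label{thm:random}
If $\sigma>\sigma_+$ and $\nu$ has no atoms, then
\[
\liminf_{n\to\infty}\operatorname{Var}(H)>0
\qquad\text{and}\qquad
\liminf_{n\to\infty}\,(H^\star-\E H)>0 .
\]
\end{theorem}

\subsection{Small Caches}

For $\sigma>\sigma_c$, let $\psi(\lambda)=\E e^{-\lambda T_\mu}$ with $\mu=0$.

\begin{theorem}
\label{thm:small}
If $\sigma>\sigma_c$, then for every continuous $f$ on $[1,\Lambda]$,
\[
\lim_{\beta\to0}\ \limsup_{n\to\infty}\
\left|\frac1B\sum_{i=1}^n h_if(\lambda_i)
-\frac{\nu(\lambda^2f/\psi)}{\nu(\lambda^2/\psi)}\right|=0 .
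\]
\end{theorem}

In this averaged sense, $h_i$ is proportional to $\lambda_i^2/\psi(\lambda_i)$.
The WSA of~\cite{TK26}, with a fixed ratio of its two times, makes $h_i$
proportional to $\lambda_i$ in the same limit.

\subsection{Dependence on the Largest Object Length}

\begin{theorem}
\label{thm:length}
For every $k$ there are a workload of unit-length ordinary and one-hit objects, a
cache fraction $\beta>0$, and a constant $\ell$ with the following property. For
all large $n$, adding one-hit objects of length $\ell$ at rate $\sqrt n$ multiplies
the steady-state hit rate of canonical \SIEVE{} by more than $k$. The same holds if
a single zero-token object of length $\ell$ and rate $\sqrt n$ is added instead.
\end{theorem}

The added traffic is an $O(n^{-1/2})$ share of both the requests and the bytes, and
each added object takes an $O(1/n)$ share of the cache.

\section{Discussion}
\label{sec:discussion}

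\paragraph{Why the hand does not settle.}
A round that begins with $u$ zero bits lasts about $(\log u)/r$. Lengthening it by
$\Delta$ divides the next number of zero bits by roughly $e^{\Delta}$ or more,
because every ordinary rate is at least $1$. The next round is then shorter by
roughly $\Delta/r$ or more. When $r<1$, a difference between consecutive rounds
grows until one of them has bounded duration. Lemma~\ref{lem:entry} makes this
precise.

\paragraph{Why one length matters.}
A round ends when the unprotected space falls below $\ell$, so $\ell$ sets the
number of random events that make up a short round. With $\ell=1$ and heavy one-hit
traffic, the density of $T_\mu$ is almost flat, and $\psi(\lambda)$ decays only as
$1/\lambda$. With large $\ell$, the short round has an almost fixed duration, and
$\psi$ decays exponentially. The evictions then separate popular from unpopular
objects much more sharply.

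\paragraph{Consequences for approximations.}
The stream added in Theorem~\ref{thm:length} changes the capacity equation of the
WSA by $o(n)$. For any fixed ratio of its two times, the WSA therefore predicts the
same limiting hit rate with and without the stream. Any approximation with this
property is asymptotically wrong by a factor of at least $\sqrt k$ on one of the two
workloads.

\paragraph{Limitations.}
We assume equal lengths and a bounded popularity ratio for ordinary objects. This
excludes the Zipf workloads of~\cite{TK26}, and our results do not dispute the
accuracy measured there. Dual-Threshold \SIEVE{} is covered only when its
below-mean objects are tiny. We do not treat the evict-then-insert order
of~\cite{ZYY24} or the range $\sigma_-\le\sigma\le\sigma_+$. We do not prove that
the limit law of the profile is unique. The hit rates in Theorem~\ref{thm:length}
are positive in the limit but small. All results are asymptotic, the two time scales
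differ only by a factor of order $\log n$, and we report no simulations.

\section{Conclusion}
\label{sec:conclusion}

Objects that \SIEVE{} discards at their first examination still set the pace of
its hand. In our model, enough of them make the hand alternate between long and
short rounds, and a few random events then decide the fate of a constant fraction
of the cache. An asymptotically exact model of this regime needs the distribution
of the short round, which depends on the largest object length as well as on the
aggregate traffic.

\begin{thebibliography}{99}

\bibitem{CTZ02}
Hao Che, Ye Tung, and Zhijun Wang.
\newblock Hierarchical Web Caching Systems: Modeling, Design and Experimental Results.
\newblock {\em IEEE Journal on Selected Areas in Communications}, 20(7):1305--1314, 2002.

\bibitem{Fagin77}
Ronald Fagin.
\newblock Asymptotic Miss Ratios over Independent References.
\newblock {\em Journal of Computer and System Sciences}, 14(2):222--250, 1977.

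\bibitem{FRR12}
Christine Fricker, Philippe Robert, and James Roberts.
\newblock A Versatile and Accurate Approximation for LRU Cache Performance.
\newblock In {\em Proceedings of the 24th International Teletraffic Congress}, 2012.

\bibitem{Kendall66}
David G. Kendall.
\newblock Branching Processes since 1873.
\newblock {\em Journal of the London Mathematical Society}, 41:385--406, 1966.

\bibitem{Kushner84}
Harold J. Kushner.
\newblock {\em Approximation and Weak Convergence Methods for Random Processes}.
\newblock MIT Press, 1984.

\bibitem{RS15}
Jan Reineke and Alejandro Salinger.
\newblock On the Smoothness of Paging Algorithms.
\newblock arXiv:1510.03362, 2015.

\bibitem{TK26}
Ridwanul Hasan Tanvir and George Kesidis.
\newblock Caching Policies based on Object Sizes.
\newblock arXiv:2610.21035, 2026.

\bibitem{WDV26a}
Yirong Wang, Peter Desnoyers, and Benny Van Houdt.
\newblock Performance Analysis of the Randomized SIEVE/CLOCK Cache Replacement Algorithm.
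\newblock {\em Proceedings of the ACM on Measurement and Analysis of Computing Systems}, 10(2), 2026.

\bibitem{WDV26b}
Yirong Wang, Peter Desnoyers, and Benny Van Houdt.
\newblock TTL Approximations for a Family of CLOCK-Like Cache Replacement Policies.
\newblock arXiv:2611.24549, 2026.

\bibitem{ZYY24}
Yazhuo Zhang, Juncheng Yang, Yao Yue, Ymir Vigfusson, and K.~V. Rashmi.
\newblock SIEVE is Simpler than LRU: an Efficient Turn-Key Eviction Algorithm for Web Caches.
\newblock In {\em Proceedings of USENIX NSDI}, pages 1229--1246, 2024.

\bibitem{ZY26}
Yunjia Zheng and Juncheng Yang.
\newblock SR-Gadgets: Make Scan-Resistant Caching Practical.
\newblock arXiv:2609.30468, 2026.

\end{thebibliography}

\appendix

\section{Dynamics within One Round}
\label{app:one}

Throughout the appendices, $n$ is large, and $c,C$ are positive constants that may
change from line to line. All estimates, including $o_P$, $O_P$, and ``with high
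probability'' (w.h.p.), are uniform over the starting state. For a set $D$ of at
most $B$ ordinary objects, define $r_D$, $q_D$, $m_j$, $w$, and $d_g$ as in
Section~\ref{sec:limits} from the profile of $D$, using $\nu_n$ and the actual
transient rates. Then $c\le r_D\le\Lambda$. Changing $j$ elements of $D$ changes
$r_D$ by at most $Cj/n$, and $q_D(f)$ by at most $C\|f\|_\infty j/n$.

\subsection{A Shrinking FIFO Queue}

Call a resident \emph{kept} if it is behind the hand or has bit one. Kept objects
are ordinary and cannot be evicted in the current round. Let $K$ be their set, and
let $G=B-|K|$. Let $Q$ be the list of the other residents in insertion order. Its
total length is at most $G$.

\begin{lemma}
\label{lem:fifo}
During a round the following hold.
\begin{enumerate}
\item[(i)] A hit on an ordinary member of $Q$ moves it to $K$ and lowers $G$ by
one. Other hits change neither $Q$ nor $K$.
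\item[(ii)] A miss of length $j\le G$ appends the object to $Q$ and evicts the
oldest members of $Q$ until the total length is at most $G$. A miss of length $j>G$
evicts all of $Q$ and the new object, and ends the round.
\item[(iii)] An object that is at or ahead of the hand when $G=g$ is examined no
later than the $(g+1)$st subsequent miss.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the definitions. After an insertion, the cache is over
capacity exactly when the total length of $Q$ exceeds $G$. The hand passes kept
objects and evicts members of $Q$ in order, so it reaches the new object exactly
when $j>G$. This proves (ii). If (iii) failed, the $g+1$ newly admitted objects
would all be resident together with the $B-g$ objects that were already kept.
\end{proof}

Let $T$ be the time until the round ends, and let $S=K(T)$ be the final resident
set, so that $B-\ell<|S|\le B$. Let $\theta_g$ be the first time at which $G\le g$.
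For a bounded function $f$, put
\[
Z_f=\sum_{i\in Q\text{ ordinary}}\lambda_if(\lambda_i).
\]
Then $G$ decreases at rate $Z=Z_1\le\Lambda G$. Ordinary misses occur at rate at
least $(1-\beta)n$, and all misses at rate at most $Cn$.
Lemmas~\ref{lem:avg}--\ref{lem:speed} apply from any state within a round.

\subsection{Averaging the Queue}

We average $Z_f$ with a perturbed test function, a standard
device~\cite{Kushner84}. For an ordinary $i\in Q$, let $b_i\ge1$ be $G$ minus the
total length of the members of $Q$ newer than $i$. Let $\cL$ be the generator of the
chain.

\begin{lemma}
\label{lem:avg}
Fix a reference set $D$ and a function $f$ with $\|f\|_\infty\le1$. Let
\[
Y_f=\frac1n\sum_{i\in Q\text{ ordinary}}\lambda_if(\lambda_i)\,w(b_i),
\qquad
\eta=\frac{|D\triangle K|+G+\sqrt n}{n}.
\]
Then $|Y_f|\le CG^2/n$. While $G\ge\ell$, each transition changes $Y_f$ by at most
$CG/n$, and
\begin{equation}
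\cL Y_f=-Z_f+d_G\,q_D(f)+O(\eta G).
\label{eq:avg}
\end{equation}
\end{lemma}

\begin{proof}
We have $w(g)=0$ for $g\le0$. The difference $w(g)-w(g-1)$ is the expected time
spent at $g-1$, so it lies in $[0,1/(1-\beta)]$. Conditioning on the first jump
gives
\begin{equation}
\sum_jm_j\big(w(g)-w(g-j)\big)=1\qquad(g\ge1).
\label{eq:renewal}
\end{equation}
A miss of length $j$ replaces each $b_i$ by $b_i-j$ and evicts $i$ exactly when
$b_i-j\le0$. A missed ordinary object enters with $b=G$. A hit on an ordinary member
of $Q$ removes one term and lowers each other $b_i$ by at most one. This gives the
bounds on $Y_f$ and its jumps.

Such hits contribute $O(G^2/n)$ to $\cL Y_f$. Suppose that the ordinary objects
able to miss were exactly those outside $D$, and that every transient request
missed. Then, by \eqref{eq:renewal}, the existing terms would contribute $-Z_f$, and
new terms would contribute $d_Gq_D(f)$. The true miss rates differ from these by at
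most $C\eta n$ in total, and each miss changes $Y_f$ by at most $CG/n$.
\end{proof}

\begin{lemma}
\label{lem:crude}
We have $\E[G(t);\,t<\theta_{\ell-1}]\le2G(0)e^{-ct}$. Moreover,
\[
\Pr\{T>t\}\le C(1+G(0))e^{-ct},\qquad \E\int_0^TG(t)\,dt\le C(1+G(0)).
\]
The constants here and in Lemma~\ref{lem:avg} can be taken uniform over
$\beta\le1/2$.
\end{lemma}

\begin{proof}
Let $Y=n^{-1}\sum b_i$, summed over the ordinary members of $Q$, so that
$0\le Y\le G$. There are at most $Z$ such members, since $\lambda_i\ge1$. While
$G\ge\ell$, each ordinary miss adds a term $G/n$, each miss lowers each old term by
at most $\ell/n$, and each decrease of $G$ lowers $Y$ by at most $2$. Hence
$\cL Y\ge(1-\beta)G-C_1Z$ for some $C_1\ge2$. The function $V=G-Y/C_1$ lies in
$[G/2,G]$ and satisfies $\cL V\le-(1-\beta)V/C_1$. This gives the first bound.

Once $G<\ell$, any miss of length $\ell$ ends the round. If $\ell>1$, no object of
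that length is resident, so every request for one is a miss. The remaining time is
thus dominated by an exponential variable whose rate tends to infinity, and the
same holds if $\ell=1$. The other two bounds follow.
\end{proof}

If $\sigma>\sigma_+$, compactness gives $\bar r<1$ and $M_0$ such that
$r_D\le\bar r$ whenever $|D|\ge B-n/M_0$. In that case fix $a\in(1,1/\bar r)$.

\begin{lemma}
\label{lem:speed}
\begin{enumerate}
\item[(a)] For every $\sigma$, $T=r_S^{-1}\log(1+G(0))+o_P(\log n)$.
\item[(b)] If $\sigma>\sigma_+$ and $G(0)\ge\ell$, then
$\E e^{-\theta_\ell}\le C\,G(0)^{-a}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a real $s$ and an $\varepsilon>0$, and let $M\ge\ell$ be a large integer. First
suppose that $M<g=G(0)\le n/M$. Take $D=K(0)$, $r=r_D$, and
$V=G^s-sG^{s-1}Y_1$. Until $\theta_M$ we have $\eta\le3/M$ and
$V=G^s(1+O(1/M))$. Since $Z\le\Lambda G$,
\[
\cL G^s=-sG^{s-1}Z+O(G^{s-1}),\qquad
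\cL(G^{s-1}Y_1)=G^{s-1}\cL Y_1+O(G^{s+1}/n).
\]
By \eqref{eq:avg} the terms in $Z$ cancel, and \eqref{eq:wald} gives
$\cL V=(-sr+O(1/M))V$. For large $M$, the process $e^{(sr-\varepsilon)t}V$ is
therefore a positive supermartingale until $\theta_M$, and
\begin{equation}
\E e^{(sr-\varepsilon)\theta_M}\le4(g/M)^s.
\label{eq:moment}
\end{equation}

For (a), take $s=\pm1$ and $\varepsilon$ small. By Markov's inequality, $\theta_M$
lies between $(\log g)/(r+\varepsilon)-O_P(1)$ and
$(\log g)/(r-\varepsilon)+O_P(1)$. Also $|r-r_S|\le C/M$. From any starting state,
Lemma~\ref{lem:crude} shows that the time spent with $G>n/M$ or $G\le M$ is
$O_P(1)$. Since $\varepsilon$ and $1/M$ can be arbitrarily small, (a) follows.

For (b), take $s=-a$, $\varepsilon=1-a\bar r$, and $M\ge M_0$. Then
\eqref{eq:moment} gives $\E e^{-\theta_\ell}\le4M^ag^{-a}$. If $G(0)>n/M$, apply
this from the time at which $G=\lfloor n/M\rfloor\ge G(0)/(2M)$. If $G(0)\le M$,
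the bound is trivial.
\end{proof}

\subsection{The Bits at the End of a Round}

Now consider a complete round. Let $I=K(0)$ be the set of objects that start it
with bit one, and let $U$ be the number of zero bits at its end. The next round
starts with $G=U+G(T)\in[U,U+\ell-1]$. Let $e_i$ be the time at which the hand
examines $i\in S$ and leaves it behind. Let $\cH$ record everything up to the end of
the round, except the requests for each $i\in S$ after $e_i$. Put
\[
\Phi(t)=\sum_{i\in I}e^{-\lambda_it},\qquad
R=\ell+\sum_{g=\ell}^{G(0)-1}e^{-(\theta_\ell-\theta_g)}.
\]
Call the round \emph{prompt} if every initial resident is examined by time $h$, and
every object is examined within time $h$ of becoming kept.

\begin{lemma}
\label{lem:bits}
Given $\cH$, the final bits are independent, and that of $i\in S$ is zero with
probability $e^{-\lambda_i(T-e_i)}$. In particular $\E[U\mid\cH]\ge\Phi(T)$. The
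round is prompt with probability at least $1-e^{-cn}$, and then
$\E[U\mid\cH]\le C(\Phi(T)+R)$. If $\sigma>\sigma_+$, then $\E R\le C$.
\end{lemma}

\begin{proof}
Requests for an object behind the hand affect only its own bit during the round.
They can therefore be generated by separate Poisson processes, independent of
$\cH$. This gives the first two claims.

The number of misses in a period $h$ after a stopping time dominates a Poisson
variable of mean $2n$. Apply Lemma~\ref{lem:fifo}(iii) at time $0$ and at each of
the at most $B$ decreases of $G$ to obtain promptness. In a prompt round, replacing
$e_i$ by the time at which $i$ became kept changes $e^{-\lambda_i(T-e_i)}$ by a
factor of at most $e^{\Lambda h}$. Apart from $I$, one object becomes kept at each
$\theta_g$ with $\ell\le g<G(0)$, and at most $\ell$ do so later. Since
$\lambda_i\ge1$, the upper bound follows. Finally, Lemma~\ref{lem:speed}(b) at time
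$\theta_g$ gives $\E e^{-(\theta_\ell-\theta_g)}\le Cg^{-a}$, which is summable.
\end{proof}

\section{Successive Rounds}
\label{app:many}

\subsection{The Alternation Persists}

If $\sigma>\sigma_+$, fix $\delta>0$ with $a(1-\delta)>1$. Otherwise take
$\delta=1/2$. Call a round \emph{wide} if $G(0)\ge n^{1-\delta}$, and
\emph{narrow} if $G(0)\le n^\gamma$. Here $0<\gamma<\min\{1-\delta,1/2\}$ is so
small that, by Lemma~\ref{lem:crude}, a narrow round lasts longer than
$\delta\log n/(2\Lambda)$ with probability at most $Cn^{-\gamma}$.

\begin{lemma}
\label{lem:persist}
\begin{enumerate}
\item[(i)] If a round is not wide and $T\le\delta\log n/(2\Lambda)$, then, given
$\cH$, the next round is wide with probability at least $1-Cn^{-1/2}$.
\item[(ii)] A narrow round is followed by a wide one with probability at least
$1-Cn^{-\gamma}$.
\item[(iii)] If $\sigma>\sigma_+$, a wide round has $\E\Phi(T)=o(1)$ and
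$\E U\le C$. It is followed by a narrow one with probability at least
$1-Cn^{-\gamma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), $\E[U\mid\cH]\ge(B-n^{1-\delta})n^{-\delta/2}$, and Chebyshev's inequality
applies. Part (ii) follows. In (iii), Lemma~\ref{lem:speed}(b) gives
$\E\Phi(T)\le n\,\E e^{-\theta_\ell}\le Cn^{1-a(1-\delta)}$. Now use
Lemma~\ref{lem:bits} and Markov's inequality.
\end{proof}

\subsection{The Alternation Is Reached from Every State}

\begin{lemma}
\label{lem:entry}
Let $\sigma>\sigma_+$. For every $\varepsilon>0$ there is a $k_0$ such that, from
any state at the start of round $0$, one of the rounds $0,\dots,k_0$ is wide with
probability at least $n^{-\varepsilon}$.
\end{lemma}

\begin{proof}
Use a subscript $k$ for round $k$. We may assume that round $0$ is not wide. Put
$r=r_{I_0}\le\bar r$, and for rounds that are not wide define
\[
g_k=\frac{\log(1+G_k(0))}{\log n},\quad
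t_k=\frac{T_k}{\log n},\quad
\phi_k(t)=\frac{\log\Phi_k(t\log n)}{\log n},\quad
x_{k+1}=\frac{\phi_k(t_k)^+}{r},
\]
where $y^+=\max\{y,0\}$. The slope of $\phi_k$ lies in $[-\Lambda,-1]$, and
$x_{k+1}$ is determined by $\cH_k$.

\emph{An initial imbalance.} Fix $\xi\in(0,1/2)$ with
$3\Lambda\ell\xi<\varepsilon$, and put $t^\circ=g_0/r$. We construct an event
$\mathcal E\in\cH_0$ of probability at least $\frac12n^{-3\Lambda\ell\xi}$ such
that, given $\mathcal E$,
\begin{equation}
|x_1-t_0|\ge\xi-o_P(1),\qquad g_0\le rt_0+o_P(1),\qquad
R_0\le\log n\ \text{ w.h.p.}
\label{eq:kick}
\end{equation}
If $|\phi_0(t^\circ)^+/r-t^\circ|\ge\xi$, the sure event works, because
$t_0=t^\circ+o_P(1)$ and $\E R_0\le C$. This case includes $G_0(0)<\ell$, since
then $t^\circ\to0$ and $\phi_0(t^\circ)\to1$.

Otherwise let $\mathcal E$ be the event that $\theta_\ell\ge(t^\circ-\xi)\log n$,
that $R_0\le\log n$, and that $G$ stays at $\ell$ for at least $3\xi\log n$. The
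first two conditions are decided at time $\theta_\ell$ and hold w.h.p., since
$T_0-\theta_\ell=O_P(1)$. While $G=\ell$, the round cannot end and
$Z\le\Lambda\ell$. The third condition thus has conditional probability at least
$n^{-3\Lambda\ell\xi}$. On $\mathcal E$ we have $t_0\ge t^\circ+2\xi$ and
$x_1\le\phi_0(t^\circ)^+/r<t^\circ+\xi$. This proves \eqref{eq:kick}.

\emph{The recursion.} Condition on $\mathcal E$. Round $0$ is still prompt w.h.p.
The law of its final bits given $\cH_0$ is unchanged, as are the transitions of later
rounds. Work on the event $\mathcal N$ that none of the rounds $0,\dots,k_0$ is
wide. Their resident sets differ by $O(n^{1-\delta})$ objects, so
$r_{S_k}=r+o(1)$. By Lemma~\ref{lem:persist}(i), w.h.p.
\begin{equation}
t_k\ge\delta/(2\Lambda)\qquad(k<k_0).
\label{eq:tlower}
\end{equation}
A sum $U$ of independent Bernoulli variables satisfies
$\log(1+U)=\log(1+\E U)+O_P(1)$. Lemma~\ref{lem:bits} therefore gives
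$g_{k+1}=\phi_k(t_k)^++o_P(1)$, and Lemma~\ref{lem:speed}(a) gives
$t_{k+1}=g_{k+1}/r+o_P(1)=x_{k+1}+o_P(1)$. By \eqref{eq:tlower},
\begin{equation}
rt_{k+1}=\phi_k(t_k)+o_P(1)\qquad(k+1<k_0).
\label{eq:rec}
\end{equation}

Now let $k+2<k_0$. Given $\cH_k$, a member of $I_k$ is missing from $I_{k+1}$ with
probability at most $e^{-(T_k-h)}=o(1)$, by promptness and \eqref{eq:tlower}.
Markov's inequality gives
$\Phi_{k+1}(x_{k+1}\log n)\ge\frac12\Phi_k(x_{k+1}\log n)$ w.h.p. By the bound on
the slopes,
\begin{equation}
\phi_{k+1}(t_{k+1})\ge\phi_k(t_{k+1})-o_P(1).
\label{eq:philow}
\end{equation}
Since $|I_{k+1}\setminus I_k|\le G_k(0)$, we also have
\begin{equation}
\phi_{k+1}(t_{k+1})\le\max\{\phi_k(t_{k+1}),\,g_k-t_{k+1}\}+o(1).
\label{eq:phiup}
\end{equation}

\emph{Growth of the imbalance.} If $t_{k+1}\le t_k$, then \eqref{eq:rec} and
\eqref{eq:philow} give
\[
r(t_{k+2}-t_{k+1})\ge\phi_k(t_{k+1})-\phi_k(t_k)-o_P(1)\ge t_k-t_{k+1}-o_P(1).
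\]
If $t_{k+1}>t_k$, then $g_k-t_{k+1}\le rt_k-t_{k+1}+o_P(1)\le o_P(1)$. The left
side of \eqref{eq:phiup} is $rt_{k+2}+o_P(1)$, which is bounded away from zero, so
the first term attains the maximum. Hence
\[
r(t_{k+1}-t_{k+2})\ge\phi_k(t_k)-\phi_k(t_{k+1})-o_P(1)\ge t_{k+1}-t_k-o_P(1).
\]
In both cases $|t_{k+2}-t_{k+1}|\ge|t_{k+1}-t_k|/\bar r-o_P(1)$. With
\eqref{eq:kick}, this gives
\[
|t_{k_0-1}-t_{k_0-2}|\ge\xi\,\bar r^{-(k_0-2)}-o_P(1).
\]
But $0\le t_k\le1/r+o_P(1)\le C+o_P(1)$ for $k\ge1$. For a large enough constant
$k_0$, it follows that $\Pr\{\mathcal N\mid\mathcal E\}\to0$, which proves the
lemma.
\end{proof}

\subsection{The Law of the Short Round}

\begin{lemma}
\label{lem:short}
Let $\sigma>\sigma_+$. Consider wide rounds whose final profiles converge in law to
$\mu$. The duration of the next round converges jointly with them, and its limit
given $\mu$ is distributed as $T_\mu$.
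\end{lemma}

\begin{proof}
First take deterministic states with $G=g\ge\ell$ fixed, in which the profile of
$K$ tends to a fixed $\mu$. Let $\theta=\theta_{g-1}$, and let $\lambda'$ be the
rate of the object that becomes kept at $\theta$. For $z>0$ and continuous $f$,
apply Dynkin's formula to $e^{-zt}Y_f$ with $D=K(0)$. Since $Y_f=O(1/n)$ and
$\eta\to0$, equation \eqref{eq:avg} gives
\[
\E\big[e^{-z\theta}f(\lambda')\big]=\E\int_0^\theta e^{-zt}Z_f\,dt
=d_g\,q_\mu(f)\,\frac{1-\E e^{-z\theta}}{z}+o(1).
\]
Taking $f=1$ first shows that the limit is $q_\mu(f)\,d_g/(d_g+z)$. Thus $\theta$
and $\lambda'$ are asymptotically independent, exponential of rate $d_g$ and
$q_\mu$-distributed, whatever the contents of $Q$. By the strong Markov property,
any fixed number of successive steps are asymptotically independent with these
laws. By the proof of Lemma~\ref{lem:crude}, $T-\theta_{\ell-1}=o_P(1)$, and so
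$G(T)=\ell-1$ w.h.p.

Apply this to the wide round from time $\theta_M$, for fixed $M\ge\ell$. The
profile of $K(\theta_M)$ is within $M/n$ of the final profile. For
$\ell\le g\le M$, the object that becomes kept in the step from $g$ to $g-1$ is
examined within time $o_P(1)$, by Lemma~\ref{lem:fifo}(iii). Its value of $T-e_i$
therefore tends to $\sum_{j=\ell}^{g-1}E_j$. By Lemma~\ref{lem:bits}, the number of
zero bits among these objects converges, jointly with the profile, to
$\sum_{g\le M}X_g$. The expected number among all other objects is at most
$C\E\Phi(T)+C\sum_{g\ge M}g^{-a}+o(1)$, by the proof of that lemma. Letting
$n\to\infty$ and then $M\to\infty$ shows that $U$ converges to $U_\mu$.

The next round starts with $G=\ell-1+U$ w.h.p., and with the same limiting profile.
Applying the first paragraph to it gives \eqref{eq:Tmu}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rounds}}

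\paragraph{Part (a).}
Let $p_n$ be the stationary probability that a round is neither wide nor narrow.
Take $k_0$ from Lemma~\ref{lem:entry} with $\varepsilon=\gamma/2$. From such a
round, the round $k_0$ steps later is wide or narrow with probability at least
$\frac12n^{-\gamma/2}$. From a wide or narrow round, it is neither with probability
at most $Ck_0n^{-\gamma}$, by Lemma~\ref{lem:persist}. Stationarity equates the two
flows, so $p_n=O(n^{-\gamma/2})$. Hence wide and narrow rounds alternate w.h.p., and
each kind has probability $1/2+o(1)$.

A wide round is long w.h.p., by Lemma~\ref{lem:speed}(a). The next round has
$G(0)=O_P(1)$ by Lemma~\ref{lem:persist}(iii), so it lasts $O_P(1)$ and is short.
Lemma~\ref{lem:short} gives its limit law. By Lemma~\ref{lem:bits}, a short round of
duration $T$ leaves at least $(e^{-\Lambda T}-o_P(1))B$ zero bits. A wide round in
steady state therefore has $\log G(0)=\log n-O_P(1)$, and
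Lemma~\ref{lem:speed}(a) gives its duration. Each object with a zero bit receives no
request in the next $h$ time units with probability at least $e^{-\Lambda h}$,
independently of the others. If the new round is prompt, all these objects are
evicted by time $h$.

\paragraph{Part (b).}
By compactness there is an $r_->1$ with $r_S\ge r_-$ for every final set $S$. By
Lemma~\ref{lem:speed}(a), it suffices to show that every round is w.h.p. followed by
one with $G(0)\ge n^c$. For a narrow round this is Lemma~\ref{lem:persist}(ii).
Otherwise put $g=\lfloor n^\gamma\rfloor$ and $D=K(\theta_g)$. Fix
$y\in(1,r_-)$, and call an object \emph{slow} if its rate is below $y$. Since $1$ is
in the support of $\nu$, there are at least $2c_1n$ slow ordinary objects for some
$c_1>0$.

If $D$ contains $c_1n$ of them, use $T\le(1/r_-+o_P(1))\log n$.
Lemma~\ref{lem:bits} gives $\E[U\mid\cH]\ge n^{1-y/r_--o_P(1)}$.

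If not, then $q_D([1,y))\ge c$. Let $f=\mathbf 1_{[1,y)}-q_D([1,y))$, and let
$N(t)$ be the sum of $f(\lambda_i)$ over the objects that become kept in
$(\theta_g,t]$. By \eqref{eq:avg}, until $\theta_{\ell-1}$ the process $N+Y_f$ is a
martingale plus a drift $O(\eta G)$ with $\eta=o(1)$. By Lemma~\ref{lem:crude}, the
accumulated drift is $o_P(g)$. The jumps are $O(1)$ at the at most $g$ decreases of
$G$, and $O(G/n)$ at misses. The martingale thus has variance at most
$Cg+C\E\int G^2/n\,dt=O(g)$. Since $Y_f=o(g)$, we get $N(T)=o_P(g)$. Hence at least
$cg$ slow objects become kept after $\theta_g$ w.h.p. Now
$T-\theta_g\le(\gamma/r_-+o_P(1))\log n$, so
$\E[U\mid\cH]\ge n^{\gamma(1-y/r_-)-o_P(1)}$.

In both cases Chebyshev's inequality gives $U\ge n^c$ w.h.p. \qed

\section{Hit-Rate Details}
\label{app:hit}

\subsection{One Cycle and Time Averages}

Let $\sigma>\sigma_+$. In steady state, condition on round $0$ being wide. Consider
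the profile at its end, the duration of round $1$, and the profile at the end of
round $2$. These triples are tight. Fix a subsequence along which they converge in
law to $(\mu,T,\mu')$. The events that round $0$ is wide and that round $2$ is wide
differ by probability $o(1)$. By stationarity, $\mu'$ and $\mu$ have the same law.

\begin{lemma}
\label{lem:cycle}
For continuous $f$, almost surely,
\begin{equation}
\Big|\E[\mu'(f)\mid\mu,T]-\mu(f)-\mu\big((q_\mu(f)-f)\,e^{-\lambda T}\big)\Big|
\le C\|f\|_\infty\,\mu(e^{-\lambda T})^2,
\label{eq:cycle}
\end{equation}
where $C$ is uniform over $\beta\le1/2$. Along the same subsequence, the
time-stationary law of the resident profile converges to the law of $\mu$
reweighted by $1/r_\mu$. Under that reweighted law,
$\mu(\lambda)/(\nu(\lambda)+\sum_js_j)$ is the limit in law of $H$.
\end{lemma}

\begin{proof}
Write $u=\mu(e^{-\lambda T})$. Round $1$ has $G(0)=O_P(1)$, so it replaces $O_P(1)$
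objects and examines all its initial residents within time $o_P(1)$. By
Lemma~\ref{lem:bits}, the set $I$ at the start of round $2$ has limiting profile
$(1-e^{-\lambda T})\mu$, and there $G(0)/n$ tends to $u$.

Let $N$ be the sum of $\tilde f(\lambda_i)$, where $\tilde f=f-q_I(f)$, over the
$G(0)-O(1)$ objects that become kept in round $2$. Apply \eqref{eq:avg} with $D=I$.
Here $q_I(\tilde f)=0$ and $\eta\le(2G(0)+\sqrt n)/n$, and $N$ accumulates at rate
$Z_{\tilde f}$. Stopping at $\theta_{\ell-1}$ and using Lemma~\ref{lem:crude}, we
get, given the past at the start of round $2$,
\[
|\E N|\le C\|f\|_\infty\big(G(0)^2/n+\sqrt n\big).
\]
The integral of $f$ against the final profile is
\[
\frac1n\sum_{i\in I}f(\lambda_i)+q_I(f)\frac{G(0)}n+\frac Nn+O(1/n).
\]
In the limit, $q_I(f)$ is within $C\|f\|_\infty u$ of $q_\mu(f)$. Multiplying by a
bounded continuous function of the first two coordinates of the triple and passing
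to the limit gives \eqref{eq:cycle}.

A time-stationary expectation is the expected integral over a round divided by the
expected duration. Durations divided by $\log n$ are uniformly integrable, by
Lemma~\ref{lem:crude}. They tend to $1/r_\mu$ for wide rounds and to $0$ for narrow
ones. At time $t$, the ordinary residents differ from the round's final set in at
most $2G(t)$ objects, and transient residents have total rate at most
$\Lambda G(t)+\sqrt n$. Finally, $\E\int G(t)/n\,dt\le C=o(\log n)$. The last two
claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

By Lemma~\ref{lem:cycle}, every limit of $H$ is at most $\lim H^\star$, and the
weight $1/r_\mu$ is bounded above and below. Both claims therefore follow if
$\mu(\lambda)$ is not almost surely constant in any subsequential limit.

Suppose that it is constant. Then $\mu'(\lambda)=\mu(\lambda)$. Apply
\eqref{eq:cycle} with $f(\lambda)=\lambda$. Since $T_\mu$ has a positive density and
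both sides are continuous in $t$, almost every $\mu$ satisfies
\begin{equation}
\big|\mu\big((\bar q-\lambda)e^{-\lambda t}\big)\big|\le Ce^{-2y_0t}
\qquad\text{for all }t>0,
\label{eq:contra}
\end{equation}
where $\bar q=q_\mu(\lambda)$ and $y_0\ge1$ is the least point in the support of
$\mu$. Choose $y_0<y_1<y_2<2y_0$ so that $\bar q\notin(y_0,y_2]$. The measure
$\mu\le\nu$ has no atoms, so it gives positive mass to $(y_0,y_1)$ and none to
$y_0$. The function $\bar q-\lambda$ has a constant nonzero sign on $(y_0,y_2]$.
The left side of \eqref{eq:contra} is therefore at least
$c_\mu e^{-y_1t}-Ce^{-y_2t}$ for some $c_\mu>0$. This contradicts
\eqref{eq:contra} for large $t$. \qed

\subsection{Proof of Theorem~\ref{thm:small}}

Since $\sigma>\sigma_c$, there is an $\bar r<1$ with $r_\mu\le\bar r$ for all
$\mu\le\nu$ of mass at most $1/2$. Let $\psi_\mu(\lambda)=\E e^{-\lambda T_\mu}$.
As the mass of $\mu$ tends to zero, $q_\mu$ tends to $q_0$ in total variation, and
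each $d_g$ converges. The bound \eqref{eq:tail} is uniform and summable, so $T_\mu$
converges in law. Hence $\psi_\mu\to\psi$ uniformly on $[1,\Lambda]$.

For each $\beta$, take any subsequential limit $\mu$, and let
$\bar\mu=\E\mu/\beta$, a probability measure. Take expectations in
\eqref{eq:cycle}. Since $\mu'$ has the law of $\mu$ and
$\mu(e^{-\lambda T})\le\beta$,
\[
\E\,\mu(f\psi_\mu)=\E\big[q_\mu(f)\,\mu(\psi_\mu)\big]+O(\beta^2).
\]
Dividing by $\beta$ gives $\bar\mu(f\psi)=q_0(f)\bar\mu(\psi)+o(1)$ as
$\beta\to0$. Apply this to $f/\psi$ and to $1/\psi$, and divide:
\[
\bar\mu(f)=\frac{q_0(f/\psi)}{q_0(1/\psi)}+o(1)
=\frac{\nu(\lambda^2f/\psi)}{\nu(\lambda^2/\psi)}+o(1).
\]
The weight $1/r_\mu$ is constant up to a factor $1+O(\beta)$. By
Lemma~\ref{lem:cycle}, the limit of $B^{-1}\sum_ih_if(\lambda_i)$ along the
subsequence is thus $\bar\mu(f)+O(\beta)$. The errors do not depend on the
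subsequence. \qed

\subsection{Proofs of Equation~\eqref{eq:explicit} and Theorem~\ref{thm:length}}
\label{app:length}

We use Kendall's representation of the Yule process~\cite{Kendall66}. If one
individual starts a pure birth process with rate $r$ per individual, the birth times
form a Poisson process with random intensity $\Gamma re^{rt}$, where $\Gamma$ is
exponential with mean one.

When $d_g=rg$, the sums $E_\ell,E_\ell+E_{\ell+1},\dots$ are the birth times of such
a process started from $\ell$ individuals. By thinning, $U_\mu-1$ is Poisson with
random mean
\[
\Gamma_\ell\int_0^\infty re^{rt}q_\mu(e^{-\lambda t})\,dt=\kappa\Gamma_\ell,
\]
where $\Gamma_\ell$ is a sum of $\ell$ independent copies of $\Gamma$. If $\ell=1$,
then $T_\mu$ is distributed as the maximum of $U_\mu$ independent exponential
variables of rate $r$. With $z=1-e^{-rt}$,
\[
\Pr\{T_\mu\le t\}=\E z^{U_\mu}=\frac{z}{1+\kappa(1-z)} .
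\]
As $\ell\to\infty$, we have $U_\mu/\ell\to\kappa$ in probability. Given $U_\mu$,
the mean of $T_\mu$ then tends to $r^{-1}\log(1+\kappa)$, and its variance is at
most $\sum_{g\ge\ell}(rg)^{-2}\to0$. This proves \eqref{eq:explicit}.

For Theorem~\ref{thm:length}, take $\Lambda\ge\max\{12,4k\}$ and
\[
\nu=(1-\Lambda^{-4})\,\delta_1+\Lambda^{-4}\,\delta_\Lambda .
\]
The base workload has unit-length one-hit objects at rate $\sigma n$. Either
addition leaves $s_1=\sigma$ and $s_j=0$ for $j>1$, and changes only the largest
length $\ell$. Let $J_\ell=\nu(\lambda^3/\psi)/\nu(\lambda^2/\psi)$ be the limiting
mean rate of a resident in Theorem~\ref{thm:small}. Evaluate $r$ and $\kappa$ at
$\mu=0$. As $\sigma\to\infty$,
\[
r\to0,\qquad
\frac\kappa r\to q_0(1/\lambda)=\frac{\nu(\lambda)}{\nu(\lambda^2)}>\frac12 .
\]
For $\ell=1$, the density of the short round is
$r(1+\kappa)e^{-rt}/(1+\kappa e^{-rt})^2$. By dominated convergence,
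$\psi(\lambda)/r\to1/\lambda$, and so
$J_1\to\nu(\lambda^4)/\nu(\lambda^3)<2$. Fix $\sigma>\sigma_c$ so large that
$J_1<2$ and $t_*=r^{-1}\log(1+\kappa)>1/2$.

As $\ell\to\infty$, we have $\psi(\lambda)\to e^{-\lambda t_*}$. Under the measure
$(\lambda^2/\psi)\,\nu$, the ratio of the mass at $\Lambda$ to the mass at $1$ then
has a limit of at least $\Lambda^{-2}e^{(\Lambda-1)/2}>1$. Fix $\ell$ so large that
$J_\ell>\Lambda/2$. Then $J_\ell/J_1>\Lambda/4\ge k$.

In each of the workloads,
\[
\E H=\frac{\beta}{\nu(\lambda)+\sigma}\cdot\frac1B\sum_ih_i\lambda_i+o(1)
\qquad(n\to\infty).
\]
By Theorem~\ref{thm:small}, for a small enough fixed $\beta$, the ratio of the hit
rates with and without the addition exceeds $k$ for all large $n$. \qed

\end{document}
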